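# On the Existence of Exact Transfer Functions for Intersymbol Interference Channels with Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which binary-input intersymbol interference (ISI) channels with independent output erasures can be analyzed as erasure channels. The messages of the optimal detector are three-valued if and only if no three disjoint sets of taps have the same nonzero signed sum. For every filter, we then show that the entropy transfer function of the detector is rational if there are finitely many state metrics. Otherwise it satisfies no linear differential equation with polynomial coefficients in the channel erasure probability. If the two end taps have equal magnitude, the condition on the taps also decides between these cases. For the EPR4 channel, neither the transfer function nor the symmetric information rate (SIR) satisfies such an equation. Finally, we show that in density evolution, regular spatially coupled LDPC codes with three-valued messages approach the SIR exactly when the condition holds.

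## I. Introduction

Replacing Gaussian noise by erasures is a standard way to make joint detection and decoding tractable. Pfister and Siegel [1] introduced generalized erasure channels (GECs), for which the optimal detector either recovers a bit or learns nothing about it. Their main example was the dicode channel. Threshold saturation of spatially coupled LDPC (SC-LDPC) codes over GECs was studied in [2], [3], and universality of coupled MacKay–Neal codes over GECs in [4].

Mashauri, Graell i Amat, and Lentmaier [5] extended the Markov chain method of [6] to ISI channels with erasures, and obtained rational transfer functions for three filters. Their derivation is stated for arbitrary filters. It assumes that the messages are three-valued and that the state metrics range over a finite set. Both assumptions can fail. For the EPR4 filter $(1,1,-1,-1)$, for example, the posterior probability of a bit can equal $1/(2n+2)$ for every $n\ge1$. This raises a question that, to our knowledge, has not been considered: *for which filters does the erasure analysis work, and can another method give a closed form for the rest?*

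In this paper, we show that the answer involves a simple pattern in the taps. A *triple* of a filter $\boldsymbol h$ consists of three vectors $\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3$ with entries in $\{0,\pm1\}$ and pairwise disjoint supports such that
$$\boldsymbol h\cdot\boldsymbol e_1=\boldsymbol h\cdot\boldsymbol e_2=\boldsymbol h\cdot\boldsymbol e_3\ne0 .$$
For uniform binary inputs and erasure probabilities strictly between 0 and 1, we prove the following.

1. The channel is a GEC if and only if the filter has no triple (Theorem 1).
2. The transfer function is rational if the metric set is finite. Otherwise it is not holonomic, i.e., it satisfies no linear differential equation with polynomial coefficients in the channel erasure probability. The same holds for the SIR and the metrics without a-priori information (Theorem 2).
3. If the end taps have equal magnitude, as for every linear-phase filter, any triple makes the transfer function non-holonomic (Theorem 3).
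4. In density evolution, regular SC-LDPC codes with three-valued messages approach the SIR if and only if there is no triple (Theorem 4).

The three filters of [5] have no triple, so both assumptions are valid for them. For the third, however, changing the center tap from $0.688$ to $0.687$ makes the transfer function and the SIR non-holonomic.

Blackwell [7] suggested that hidden Markov entropy rates are intrinsically complicated functions. Mergen recently proved differential transcendence for a binary symmetric Markov chain observed through a binary symmetric channel (see the account in [8]). That result excludes more formulas for one model, whereas ours separates the rational from the non-holonomic cases among all ISI filters. Gerhold [9] used a conjecture of transcendence theory to show that the sequence $\log n$ is not holonomic, and an unconditional analytic proof followed in [10]. We take the arithmetic route, but need only the Waldschmidt–Masser theorem [11]. Our use of unit equations is in the spirit of the work of Bell and Smertnig on weighted automata [12].

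## II. System Model

Let $\boldsymbol h=(h_0,\dots,h_\nu)$ be real, with $\nu\ge1$ and $h_0h_\nu\neq0$. The inputs $X_t$ are independent and uniform on $\{0,1\}$, which is equivalent to antipodal signaling. The filter output and the trellis state are
$$Z_t=\sum_{j=0}^{\nu}h_jX_{t-j},\qquad \sigma_t=(X_{t-\nu+1},\dots,X_t).$$
The received symbol $Y_t$ is $Z_t$ erased with probability $\varepsilon$. The a-priori message $\hat X_t$ is $X_t$ erased with probability $\delta$. All erasures are independent. We write $p=1-\varepsilon$ and take logarithms to base 2.

We distinguish two transfer functions,
$$g(\delta,\varepsilon)=H(X_0\mid \boldsymbol Y,\hat{\boldsymbol X}_{\sim0}),\qquad 
\hat g(\delta,\varepsilon)=P(X_0\text{ is not determined by }\boldsymbol Y,\hat{\boldsymbol X}_{\sim0}).$$
The first describes the BCJR detector. The second describes the *three-valued detector*, which outputs an erasure whenever it is not certain. We have $g\le\hat g$, and for a GEC both equal the transfer function of [1], [5]. The SIR is denoted by $I(\varepsilon)$.

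An *observation* $w$ is a finite list of equations $Z_t=z_t$ and $X_t=x_t$ whose probability $P(w)$ is positive. It is a *channel observation* if it has no equations of the second kind. A *message* is a number $P(X_0=1\mid w)$, where $w$ does not list $X_0$. The channel is a GEC if all messages lie in $\{0,\frac12,1\}$.

A *metric* is a vector $P(\sigma_t=\cdot\mid w)$, where $w$ involves only times up to $t$. Let $\mathcal M$ be the set of all metrics, and $\mathcal M_0$ the subset arising from channel observations.

Every $P(w)$ is an integer divided by a power of two. Let $\Pi$ be the set of odd primes dividing the numerator of some $P(w)$. Let $\Pi_0$ be the corresponding set for channel observations.

Finally, a function $f$ of $(\delta,\varepsilon)$, or of $\varepsilon$ alone, is called *holonomic* if on some nonempty open set
$$\sum_{j=0}^ra_j\,\partial_\varepsilon^jf=0,$$
where the $a_j$ are complex polynomials in its variables and $a_r\ne0$. Rational and algebraic functions are holonomic. So are logarithms, polylogarithms and hypergeometric functions of algebraic functions, and sums and products of all these.

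## III. Transfer Function of the BCJR Detector

### A. Two Expressions for the Transfer Function

Split the unerased output times into *clusters*, i.e., maximal sets whose consecutive elements differ by at most $\nu$. A cluster $C$ involves only inputs in $V_C=[\min C-\nu,\max C]$, and different clusters have disjoint intervals.

Let $\mathcal C$ be the family of possible finite clusters with $\min C=0$. A given $C\in\mathcal C$ is a cluster with probability $p^{|C|}\varepsilon^{\kappa(C)}$, where $\kappa(C)=\max C+1-|C|+2\nu$. Hence the rate $J=\lim_n\frac1nI(\boldsymbol X;Y_1^n\mid\hat{\boldsymbol X})$ is
$$J(\delta,\varepsilon)=\sum_{C\in\mathcal C}p^{|C|}\varepsilon^{\kappa(C)}\sum_{A\subseteq V_C}(1-\delta)^{|A|}\delta^{|V_C|-|A|}H(Z_C\mid X_A).\tag{1}$$

For $|C|=k$ we have $|V_C|\le\nu k+1$, and for complex $\varepsilon$,
$$\sum_{|C|=k}|p|^k|\varepsilon|^{\kappa(C)}=|p|\,|\varepsilon|^{2\nu}\Big(|p|\sum_{j=0}^{\nu-1}|\varepsilon|^j\Big)^{k-1}.$$
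On $(0,1]$ the last bracket equals $1-\varepsilon^\nu<1$. The inner sum in (1) has modulus at most $|V_C|(|\delta|+|1-\delta|)^{|V_C|}$. Thus (1) converges locally uniformly, and is analytic, in a complex neighborhood of $[0,1]\times(0,1]$. The function $1-\hat g$ has the same kind of expansion, with inner sum $\sum_{i\in V_C}P(X_i\text{ is determined by }Z_C,\hat{\boldsymbol X}_{\sim i})$. It is analytic there too.

The inner sum in (1) equals $\delta|V_C|-H(X_{V_C}\mid Z_C,\hat{\boldsymbol X})$. By the area theorem [13], its derivative in $\delta$ is $\sum_{i\in V_C}\big(1-H(X_i\mid Z_C,\hat{\boldsymbol X}_{\sim i})\big)$. Summing over clusters gives
$$g=1-\partial_\delta J,\qquad I(\varepsilon)=J(1,\varepsilon)=1-\int_0^1g\,d\delta .\tag{2}$$

A second expression is available if $\mathcal M$ is finite, as in [5], [6]. The forward metric $\boldsymbol\alpha_t$ is then a finite Markov chain with transition probabilities in $\mathbb Q[\delta,\varepsilon]$. From any state, $\nu$ completely erased trellis sections lead to the uniform vector. For $\delta,\varepsilon>0$, the stationary distribution $\boldsymbol\pi$ is therefore unique and has entries in $\mathbb Q(\delta,\varepsilon)$.

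The entropy rate of $(\hat X_t,Y_t)$ is $h_b(\delta)+h_b(\varepsilon)+1-\delta+J$, where $h_b$ is the binary entropy function. Computing it by the chain rule gives
$$J=p\sum_{\boldsymbol m\in\mathcal M}\pi_{\boldsymbol m}\Big[(1-\delta)H(Z_1\mid X_1,\boldsymbol\alpha_0=\boldsymbol m)+\delta H(Z_1\mid\boldsymbol\alpha_0=\boldsymbol m)\Big].\tag{3}$$
Hence $g$ is rational if $\mathcal M$ is finite. The same argument with $\delta=1$ shows that $I$ is rational if $\mathcal M_0$ is finite.

For the converse we expand in powers of $p$. Only finitely many terms of (1) contribute to each power. Its coefficient is thus a polynomial in $\delta$ over $\Lambda$, the $\mathbb Q$-span of the logarithms of the primes. These logarithms are linearly independent over $\mathbb Q$. We say that a prime $q$ *occurs* in a series if the component of $\log q$ is nonzero.

**Lemma 1.** *Every prime in $\Pi$ occurs in $g$, and every prime in $\Pi_0$ occurs in $I$.*

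*Proof.* Let $q$ be an odd prime and $v_q$ the $q$-adic valuation. We have $H(Z_C\mid X_A)=-\sum_wP(w)\log P(w)-|A|$, where $w$ runs over the values of $(Z_C,X_A)$. The component of $\log q$ is therefore $-D_q(C,A)$, with
$$D_q(C,A)=\sum_wP(w)\,v_q(P(w))\ge0 .$$
Let $J_q$ be the series (1) with $D_q(C,A)$ in place of the entropy.

Up to a power of two, $P(w)$ factors over clusters. So if $q\in\Pi$, some $D_q(C,A)$ is positive. Let $k$ be the smallest size of such a $C$. Only clusters of size $k$ contribute to the coefficient of $p^k$ in $J_q$, so this coefficient is positive for $0<\delta<1$. It vanishes at $\delta=0$, because $D_q(C,V_C)=0$. Hence $\partial_\delta J_q\ne0$, and $q$ occurs in $g$ by (2).

For $q\in\Pi_0$, set $\delta=1$. Only $A=\emptyset$ remains, and the same choice of $k$ shows that $J_q(1,\cdot)\ne0$. ∎

### B. Filters with Three-Valued Messages

We first show that a filter with a triple imitates $(1,1,1)$ when suitable inputs are known.

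**Lemma 2.** *If $\boldsymbol h$ has a triple, there are a set $W$ of tap indices and a number $z$ such that $\sum_{j\in W}h_jx_j=z$ has exactly three solutions in $\{0,1\}^W$. No coordinate is constant on these solutions.*

*Proof.* Choose a triple whose total support $W$ has minimum size, and let $c\neq0$ be its common sum. Let $\boldsymbol b\in\{0,1\}^W$ indicate the negative entries of $\boldsymbol e_1+\boldsymbol e_2+\boldsymbol e_3$. Every $\boldsymbol x\in\{0,1\}^W$ has the form $\boldsymbol b+\boldsymbol d_1+\boldsymbol d_2+\boldsymbol d_3$, where $\boldsymbol d_i$ is $\boldsymbol e_i$ with some entries set to zero.

Put $z=\boldsymbol h\cdot\boldsymbol b+c$, and let $\boldsymbol x$ be a solution with $\boldsymbol d_3\ne\boldsymbol e_3$. The vectors
$$(\boldsymbol e_1-\boldsymbol d_1)-\boldsymbol d_2,\qquad(\boldsymbol e_2-\boldsymbol d_2)-\boldsymbol d_1,\qquad\boldsymbol d_3$$
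have disjoint supports and the same inner product with $\boldsymbol h$. Their total support is smaller than $W$, so $\boldsymbol h\cdot\boldsymbol d_3=0$. Then $(\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3-\boldsymbol d_3)$ is a triple, and minimality gives $\boldsymbol d_3=\boldsymbol 0$.

By symmetry, every solution has $\boldsymbol d_i\in\{\boldsymbol 0,\boldsymbol e_i\}$ for all $i$. Since $c\ne0$, the solutions are exactly the three points $\boldsymbol b+\boldsymbol e_i$. ∎

**Theorem 1.** *If $\boldsymbol h$ has no triple, then the channel is a GEC, $\mathcal M$ is finite, $g=\hat g\in\mathbb Q(\delta,\varepsilon)$, and $I\in\mathbb Q(\varepsilon)$. If $\boldsymbol h$ has a triple, then the channel is not a GEC, $g<\hat g$ on $(0,1)^2$, and $g\notin\mathbb Q(\delta,\varepsilon)$.*

*Proof.* Suppose there is no triple. Let $\boldsymbol x_1,\boldsymbol x_2,\boldsymbol x_3\in\{0,1\}^{\nu+1}$ give the same output, and let $\boldsymbol b$ be their coordinatewise majority. The vectors $\boldsymbol x_i-\boldsymbol b$ have disjoint supports and the same inner product with $\boldsymbol h$, which must be zero. Hence
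$$\boldsymbol x_1\oplus\boldsymbol x_2\oplus\boldsymbol x_3=\boldsymbol b+\sum_i(\boldsymbol x_i-\boldsymbol b)$$
gives that output too. Each equation $Z_t=z_t$ thus defines an affine space over $\mathbb F_2$, and so does each observation.

It follows that all messages are $0$, $\frac12$ or $1$, and that every metric is uniform on an affine subspace of $\mathbb F_2^\nu$. Moreover, every $P(w)$ is a power of two, so the entropies in (3) are rational numbers.

Now suppose there is a triple. Consider a cluster with a single output, equal to the value $z$ of Lemma 2. Let the inputs at the taps in $W$ be erased, and let its other inputs be known zeros. This event has positive probability for $0<\delta,\varepsilon<1$. It gives a message $\frac13$ or $\frac23$, whose entropy is less than one, so $g<\hat g$. It also shows that $3\in\Pi$.

By Lemma 1, the component of $\log3$ in $g$ is a nonzero series. It remains nonzero after multiplication by any nonzero polynomial over $\mathbb Q$. Hence $g\notin\mathbb Q(\delta,\varepsilon)$. ∎

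### C. Rational and Non-Holonomic Transfer Functions

Theorem 1 leaves room for closed forms that involve constants such as $\log 3$, or special functions. To decide when they exist, we use two published theorems.

*Waldschmidt–Masser theorem* [11, Th. 1.6]. Let $M$ be an $m\times n$ matrix of natural logarithms of algebraic numbers with $\operatorname{rank}M<mn/(m+n)$. Then there are invertible rational matrices $P,Q$ such that $PMQ$ has an $m'\times n'$ zero block with $m'/m+n'/n>1$.

*Unit equation theorem* [14]. Let $\Gamma$ be a finitely generated subgroup of $\mathbb Q^\times$. For each $n$, the equation $u_1+\dots+u_n=1$ has only finitely many solutions in $\Gamma^n$ with no vanishing subsum. In particular, it has only finitely many positive solutions.

**Lemma 3.** *Let $f=\sum_kf_k(\delta)p^k$, where each $f_k$ is a polynomial with coefficients in $\Lambda$. Suppose that $\sum_{j=0}^ra_j\partial_p^jf=0$ with $a_j\in\mathbb C[\delta,p]$ and $a_r\ne0$. Then only finitely many primes occur in $f$.*

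*Proof.* Let $*$ be the $\mathbb Q$-linear map that replaces each $\log q$ by an indeterminate $t_q$. Put $\mathbb K=\mathbb Q(t_2,t_3,t_5,\dots)$. Every finite matrix $M$ over $\Lambda$ satisfies
$$\operatorname{rank}_{\mathbb K}M^*\le2\operatorname{rank}_{\mathbb C}M.\tag{4}$$
To recall why, take an $s\times s$ submatrix $N$ with $N^*$ nonsingular. If $\operatorname{rank}N<s/2$, the Waldschmidt–Masser theorem applied to $N\ln2$ gives a zero block in $PNQ$ with $m'+n'>s$. The same block vanishes in $PN^*Q$, which contradicts nonsingularity.

We may assume $r\geq1$, since otherwise $f=0$. Let $d$ bound the total degrees of the $a_j$. Repeated differentiation of the equation gives
$$a_r^{\,l}\,\partial_p^lf=\sum_{j<r}b_{lj}\,\partial_p^jf,\qquad b_{lj}\in\mathbb C[\delta,p],\quad\deg b_{lj}\le ld .$$
Consider the $n^3$ series $\delta^ip^j\partial_p^lf$ with $0\le i,j,l<n$. After multiplication by $a_r^n$, they all lie in a complex vector space of dimension at most $r(n(d+2)+1)^2$. Their span therefore has dimension $O(n^2)$.

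Apply (4) to the finite submatrices of their coefficient array. The series $\delta^ip^j\partial_p^lf^*$ then span a space of dimension $O(n^2)$ over $\mathbb K$, so they are dependent for large $n$. Thus $f^*$ satisfies a nontrivial linear differential equation over $\mathbb K_0[\delta,p]$, where $\mathbb K_0$ is generated by finitely many $t_q$.

Comparing powers of $p$ gives a recurrence $\sum_{i=0}^{s}c_i(k)f^*_{k-i}=0$, where the $c_i$ are polynomials over $\mathbb K_0(\delta)$ and $c_0\ne0$. For large $k$ we have $c_0(k)\ne0$, so $f_k^*$ is a $\mathbb K_0(\delta)$-linear combination of earlier coefficients. Hence only finitely many $t_q$ appear in $f^*$. ∎

**Theorem 2.** *For every filter, the following are equivalent:*

*(a) $\Pi$ is finite;*

*(b) the set of messages is finite;*

*(c) $\mathcal M$ is finite;*

*(d) $g$ is a rational function with real coefficients;*

*(e) $g$ is holonomic.*

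*Likewise, finiteness of $\Pi_0$, finiteness of $\mathcal M_0$, rationality of $I$, and holonomy of $I$ are equivalent.*

*Proof.* Assume (a), and let $\Gamma$ be generated by $2$ and $\Pi$. If $\mu\in(0,1)$ is a message, then $\mu$ and $1-\mu$ are ratios of probabilities of observations. Both lie in $\Gamma$, so the unit equation theorem gives (b).

By the chain rule, each nonzero entry of a metric is a product of at most $\nu$ messages or their complements. Hence (b) implies (c). Equation (3) shows that (c) implies (d), and (d) implies (e).

Under (e), the differential equation extends by analyticity to the expansion at $p=0$. Lemmas 1 and 3 then give (a).

For the SIR, the last three implications are unchanged. It remains to show that $\mathcal M_0$ is finite if $\Pi_0$ is. We claim that for each state $\boldsymbol s$ there is an input word $\boldsymbol u$ whose outputs, starting from $\boldsymbol s$, are produced by no other pair $(\boldsymbol s',\boldsymbol u')$.

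For $\boldsymbol s'\ne\boldsymbol s$, extend $\boldsymbol s-\boldsymbol s'$ to a real sequence $(d_\tau)$ by the recursion $\sum_jh_jd_{\tau-j}=0$. Equal outputs force $u'_\tau=u_\tau-d_\tau$. Since $h_\nu\ne0$, the recursion is reversible, so infinitely many $d_\tau$ are nonzero.

Assign to each $\boldsymbol s'\ne\boldsymbol s$ a different future time $\tau$ at which its sequence is nonzero. Set $u_\tau=0$ if $d_\tau>0$, and $u_\tau=1$ if $d_\tau<0$. Then $u'_\tau\notin\{0,1\}$, which excludes $\boldsymbol s'$. For $\boldsymbol s'=\boldsymbol s$, equal outputs force $\boldsymbol u'=\boldsymbol u$, since $h_0\ne0$. This proves the claim.

Let $w$ be a channel observation up to time $t$ with $P(\sigma_t=\boldsymbol s\mid w)>0$. Appending the outputs of $(\boldsymbol s,\boldsymbol u)$ gives a channel observation of probability $2^{-\ell}P(w)P(\sigma_t=\boldsymbol s\mid w)$, where $\ell$ is the length of $\boldsymbol u$. The nonzero entries of each metric in $\mathcal M_0$ therefore lie in the group generated by $2$ and $\Pi_0$. They sum to one, and the unit equation theorem shows that $\mathcal M_0$ is finite. ∎

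For rational taps, these conditions are decidable. The metrics are the normalized nonzero vectors $(1,\dots,1)B_1\cdots B_n$, where each $B_i$ is one of finitely many 0–1 trellis matrices. The algorithm of [15] computes the Zariski closure of the set of all $2^j(1,\dots,1)B_1\cdots B_n$. This closure contains the line through each such vector. Its dimension is thus at most one exactly when there are finitely many metrics.

### D. Filters with End Taps of Equal Magnitude

When $|h_0|=|h_\nu|$, an output can pass one unknown bit across the whole channel memory. This allows us to chain copies of a triple. For a $2\times2$ matrix $T$, let $\bar T$ be $T$ with both its rows and its columns interchanged.

**Lemma 4.** *Let $T$ be a nonnegative invertible $2\times2$ matrix with unequal column sums. Then the vectors $(1,1)T_1\cdots T_n$, with $n\geq1$ and $T_i\in\{T,\bar T\}$, have infinitely many directions.*

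*Proof.* The eigenvalues of $T$ are real and nonzero. If the trace is positive, either they have different moduli or $T$ is similar to a nontrivial Jordan block. In both cases every power of $T$ has the same eigenvectors as $T$. Since $(1,1)$ is not a left eigenvector, the vectors $(1,1)T^n$ have distinct directions.

If the trace is zero, then $T\bar T$ is diagonal with unequal positive entries, and its powers suffice. ∎

**Theorem 3.** *Let $|h_0|=|h_\nu|$.*

*(i) The function $g$ is holonomic if and only if $\boldsymbol h$ has no triple.*

*(ii) If $h_0=\sum_{j=1}^{\nu-1}e_jh_j$ for some $e_j\in\{0,\pm1\}$, then $I$ is not holonomic.*

*Proof.* (i) Theorem 1 covers filters without a triple. Otherwise, place the equation of Lemma 2 at some output time. Let $u<u'$ be the first and last input positions corresponding to $W$. Take $n$ copies of this equation, at shifts $0,D,\dots,(n-1)D$, where $D=u'-u+\nu$. Also observe the output at time $u'+\nu$ and at the same shifts of it. Reveal all inputs involved as zeros, except those in the copies of $W$ and the input at $u+nD$.

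The window of the first copy lies strictly between $u-\nu$ and $u'+\nu$. It therefore contains no unknown inputs other than its own, and the same holds for each copy.

The output at $u'+\nu$ involves only the unknowns $X_{u'}$ and $X_{u+D}$. If $h_0=-h_\nu$, give it the value $0$, which says that they are equal. If $h_0=h_\nu$, give it the value $h_0$, which says that they differ.

Let $T_{ab}$ count the solutions in one period with $X_u=a$ and $X_{u+D}=b$. By Lemma 2, the entries of $T$ sum to three, and no row or column is zero. A rank-one matrix without zero rows or columns would have four positive entries, so $T$ is invertible. Its column sums differ because their total is odd. Replacing $z$ by $\sum_{j\in W}h_j-z$ in a copy replaces $T$ by $\bar T$.

The posterior of $X_{u+nD}$ is proportional to $(1,1)T_1\cdots T_n$. By Lemma 4 there are infinitely many messages, and Theorem 2 applies.

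(ii) Put $a=|h_0|$. Let $N(y)$ count the words $(x_1,\dots,x_{\nu-1})$ with $\sum_{j=1}^{\nu-1}h_jx_j=y$. By assumption, $N(y)N(y+a)>0$ for some $y$. Choose the largest such $y$, so that $N(y+2a)=0$.

The two end bits contribute $v$, $v+a$ or $v+2a$ to an output, for some $v$. The middle value arises from two complementary pairs. For the output $z=v+y+2a$, let $T$ count the solutions according to the two end bits. One diagonal of $T$ has both entries equal to $N(y+a)$, and the other has entries $N(y)$ and $0$. Thus $T$ satisfies Lemma 4. The output $\sum_jh_j-z$ gives $\bar T$.

Observe only $Z_\nu,Z_{2\nu},\dots,Z_{n\nu}$, with these two values. Consecutive windows share exactly one input, so the posterior of $X_{n\nu}$ is proportional to $(1,1)T_1\cdots T_n$. It is a marginal of a metric in $\mathcal M_0$. Hence $\mathcal M_0$ is infinite, and Theorem 2 applies. ∎

## IV. Achievable Rates for SC-LDPC Codes with Three-Valued Messages

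The three-valued detector can be used with any filter. In this section, we show that it always admits an exact analysis, and we determine the rate it achieves.

### A. Density Evolution

**Lemma 5.** *For every filter, $\hat g\in\mathbb Q(\delta,\varepsilon)$.*

*Proof.* Let $F_t$ be the set of states consistent with the data $(\hat X_\tau,Y_\tau)$ up to time $t$. Let $G_t$ be the set of states from which some path is consistent with the later data. Then $(\sigma_t,F_t)$ is a finite Markov chain in forward time, and $(\sigma_t,G_t)$ is one in backward time. Their transition probabilities lie in $\mathbb Q[\delta,\varepsilon]$.

In either chain, $\nu$ completely erased sections in which the new bits are zero lead to the pair consisting of the zero state and the set of all states. The stationary distributions are therefore unique and rational over $\mathbb Q$.

Given $X_{-\nu},\dots,X_0$, the sets $F_{-1}$ and $G_0$ and the erasure of $Y_0$ are independent. The laws of the two sets depend only on $\sigma_{-1}$ and $\sigma_0$, respectively. The bit $X_0$ is undetermined exactly when the branches from $F_{-1}$ to $G_0$ consistent with $Y_0$ carry both input values. Thus $\hat g$ is a finite sum of products of rational functions. ∎

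Consider the randomly coupled $(d_{\mathsf v},d_{\mathsf c})$ ensemble with $3\le d_{\mathsf v}<d_{\mathsf c}$, coupling memory $m$, length $L$, and a random coset. Its design rate tends to $R=1-d_{\mathsf v}/d_{\mathsf c}$ as $L\to\infty$. Put
$$\varphi(\xi)=1-(1-\xi)^{d_{\mathsf c}-1},\qquad\psi(\eta)=\eta^{d_{\mathsf v}-1}\hat g(\eta^{d_{\mathsf v}},\varepsilon).$$
Density evolution [2], [3] starts from $\xi_t=1$ for $1\le t\le L+m$ and iterates
$$\eta_t=\frac1{m+1}\sum_{j=0}^m\varphi(\xi_{t+j}),\qquad\xi_t\leftarrow\frac1{m+1}\sum_{j=0}^m\psi(\eta_{t-j}),\tag{5}$$
with $\eta_t=0$ outside $1\le t\le L$.

Here $\psi$ is nondecreasing and continuously differentiable, and $\varphi$ is smooth and strictly increasing. Theorems 1 and 2 of [3] therefore apply to the potential
$$\Phi(\xi)=\xi\varphi(\xi)-\int_0^\xi\varphi-\int_0^{\varphi(\xi)}\psi,\qquad0\le\xi\le1 .$$
If $0$ is the unique minimizer of $\Phi$ and an isolated fixed point of $\psi\circ\varphi$, then (5) converges to zero for all large $m$ and every $L$. If $0$ is not a minimizer, then for every $m$, (5) fails to converge to zero for all large $L$.

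### B. Comparison with the SIR

Define $\hat I(\varepsilon)=1-\int_0^1\hat g(\delta,\varepsilon)\,d\delta$. For GECs, the approach to the SIR below is essentially contained in [2], [3]. The new point is that it characterizes the filters without a triple.

**Theorem 4.** *Fix a filter, $0<\varepsilon<1$, and a rational rate $R\in(0,1)$.*

*(i) If $R<\hat I(\varepsilon)$, then for all sufficiently large degrees of rate $R$, and then all sufficiently large $m$, (5) converges to zero for every $L$.*

*(ii) If $R>\hat I(\varepsilon)$, then for all degrees of rate $R$ and every $m$, (5) fails to converge to zero for all large $L$.*

*(iii) We have $\hat I(\varepsilon)=I(\varepsilon)$ if $\boldsymbol h$ has no triple, and $\hat I(\varepsilon)<I(\varepsilon)$ otherwise.*

*Proof.* Let $B$ be binomial with parameters $d_{\mathsf c}$ and $\xi$. Direct integration gives
$$d_{\mathsf v}\Phi(\xi)=(1-R)P(B\ge2)-\int_0^{\varphi(\xi)^{d_{\mathsf v}}}\hat g\,d\delta .$$
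Thus $\Phi(0)=0$ and $d_{\mathsf v}\Phi(1)=\hat I-R$, which proves (ii).

For (i), monotonicity of $\hat g$ in $\delta$ gives
$$d_{\mathsf v}\Phi(\xi)\ge(1-R)P(B\ge2)-(1-\hat I)\varphi(\xi)^{d_{\mathsf v}}.$$
Choose $K>1$ with $(1-R)\big(1-K/(K-1)^2\big)>1-\hat I$, and let $d_{\mathsf c}\ge2K$. Chebyshev's inequality at $\xi=K/d_{\mathsf c}$ and monotonicity of $P(B\ge2)$ show that $\Phi(\xi)>0$ for $\xi\ge K/d_{\mathsf c}$.

For $0<\xi\le K/d_{\mathsf c}$ we have $(1-\xi)^{d_{\mathsf c}}\ge4^{-K}$, so
$$P(B\ge2)\ge4^{-K-1}(d_{\mathsf c}\xi)^2,\qquad\varphi(\xi)^{d_{\mathsf v}}\le(d_{\mathsf c}\xi)^2(1-4^{-K})^{d_{\mathsf v}-2}.$$
Hence $\Phi>0$ on $(0,1]$ for large $d_{\mathsf v}$. The fixed point $0$ is isolated because $\psi(\varphi(\xi))=O(\xi^2)$. This proves (i).

Part (iii) follows from (2) and Theorem 1. ∎

## V. Examples

Table I classifies several filters, scaled to have integer taps. The first three are those of [5].

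**Table I. Classification of ISI channels with erasures**

| Channel | $\boldsymbol h$ | Triple | $g$ and $I$ |
|---|---|---|---|
| CH-I | $(1,-1)$ | none | rational over $\mathbb Q$ |
| CH-II | $(1,2,1)$ | none | rational over $\mathbb Q$ |
| CH-III | $(227,460,688,460,227)$ | none | rational over $\mathbb Q$ |
| Unequal end taps | $(4,1,1,1)$ | $1=1=1$ | rational, involving $\log3$ |
| Three equal taps | $(1,1,1)$ | $1=1=1$ | non-holonomic |
| EPR4 | $(1,1,-1,-1)$ | $1=1=1$ | non-holonomic |
| E²PR4 | $(1,2,0,-2,-1)$ | $2=2=1+1$ | non-holonomic |
| Modified CH-III | $(227,460,687,460,227)$ | $227=227=687-460$ | non-holonomic |

CH-I and CH-II clearly have no triple. A triple on five taps contains either two single taps, or one single tap and two pairs. For CH-III, $227$ is not a signed sum of taps from $460,460,688$, and $460$ is not a signed sum of taps from $227,227,688$. No tap is a signed sum of two others either. Hence CH-III has no triple.

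Theorem 3(i) applies to the last four rows, and part (ii) to all of them except E²PR4. For E²PR4, the output $1$ gives the end-bit matrix $\left(\begin{smallmatrix}0&4\\2&0\end{smallmatrix}\right)$, and the proof of (ii) concludes in the same way. For EPR4, the output $1$ gives $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, so
$$P(X_{3n}=0\mid Z_3=Z_6=\dots=Z_{3n}=1)=\frac1{2n+2}.$$

The filter $(4,1,1,1)$ shows that the hypothesis on the end taps cannot be dropped from Theorem 3(i). Each output reveals $X_t$ and the sum of the three preceding inputs. Group the unerased times into maximal runs with gaps of at most two. The sum constraints of different runs involve disjoint inputs. Within a run, every sum constraint except the first contains a revealed input, so it reduces to an affine constraint over $\mathbb F_2$. Each run therefore has $2^j$ or $3\cdot2^j$ solutions for some $j$. Hence $\Pi=\Pi_0=\{3\}$, and Theorem 2 and Lemma 1 give the entry in the table.

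The relative loss of the three-valued detector can be arbitrarily close to one. Suppose the filter has $k$ nonzero taps, all of the same magnitude. A cluster with a single output determines each of its $k$ inputs extrinsically with probability $(1-\delta/2)^{k-1}$. As $p\to0$, this gives
$$\hat I=2(1-2^{-k})\,p+O(p^2),\qquad I=H\big(\mathrm{Bin}(k,\tfrac12)\big)\,p+O(p^2).$$
The ratio of the leading coefficients is asymptotic to $4/\log k$ as $k\to\infty$.

## VI. Conclusions

We have shown that an ISI channel with erasures is a GEC exactly when its filter has no triple. The same condition decides whether regular SC-LDPC codes with three-valued messages approach the SIR in density evolution. For filters with end taps of equal magnitude, it also separates rational from non-holonomic transfer functions. For every filter, the finite-state method already gives all the holonomic formulas for $g$ and $I$ that exist.

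Two questions remain open. For unequal end taps we have a decision procedure for rationality, but no explicit condition on the taps. For equal end taps we do not know whether every triple makes the SIR, and not only the transfer function, non-holonomic.
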